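# Infinite divisibility of the S-distribution and of its sample maxima

Claude

*Autonomous unpublished manuscript*

## Summary

A distribution can describe a quantity that accumulates through stationary independent increments only if it is infinitely divisible. This is hard to check for the S-distribution, which is defined by $F'=\alpha(F^g-F^h)$ with $h>g$, and whose density is in general not explicit. In this paper we prove that an S-distribution and all its sample maxima are infinitely divisible if and only if $g\ge 1$ or $g+h\le 2$. Taking maxima moves the parameters along a half-line issuing from the point $(1,1)$. On each such half-line in the remaining region, we show that the distributions sufficiently far from $(1,1)$ are infinitely divisible and that those sufficiently close to it are not. We do not locate the transition between these two behaviours. For $g\ge1$ we also show that the distribution has a Gumbel convolution factor which carries all its positive jumps. The region $g+h\le2$ requires a new criterion, which produces infinitely divisible distributions from starlike functions with real coefficients. As applications, we obtain the infinite divisibility of all positive powers of the half-logistic cumulative, and of $\sqrt{Z/E}$ for every generalized gamma convolution $Z$ and independent exponential variable $E$. The latter extends Bondesson's theorem on the half-Cauchy distribution to maxima of independent half-Cauchy variables with arbitrary scales.

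## 1 Introduction

Many observed variables are totals, such as a dose absorbed over a season or a loss accumulated over a year. Suppose that a distribution has been fitted to such a total. It can be embedded in a process with stationary independent increments only if it is *infinitely divisible*, that is, if for every $n$ it is the distribution of a sum of $n$ independent and identically distributed variables.

When the Laplace transform does not factor explicitly, this property is usually deduced from the shape of the density. Log-convex densities on the half-line are infinitely divisible (Steutel and van Harn, 2004). So are the densities $f$ for which $f(x)/x$ is completely monotone (Kristiansen, 1994), a result that Berg et al. (2021) applied to $1/\cosh x$ and related functions on the half-line. Further tools are the generalized gamma convolutions (Bondesson, 1992) and the bell-shaped functions (Kwaśnicki and Simon, 2022). Some simple distributions have nevertheless needed arguments of their own, among them the half-Cauchy (Bondesson, 1987) and the Fréchet (Bosch and Simon, 2013).

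Here we consider the S-distribution (Voit, 1992), whose cumulative satisfies

$$\frac{dF}{dX}=\alpha\,(F^g-F^h),\qquad \alpha>0,\quad h>g. \tag{1}$$

Work on this family has dealt mostly with approximation, estimation and simulation (see Aksenov and Savageau, 2001). Hernández-Bermejo and Sorribas (2001) expressed its quantiles through Lerch's transcendent and showed that the left tail is infinite exactly when $g\ge1$. They also found that their solution degenerates on a sequence of half-lines issuing from the point $(1,1)$ of the $(g,h)$ plane.

Every half-line from that point has a statistical meaning. The maximum of an independent sample from an S-distribution is again S-distributed, and its parameters lie on the same half-line, closer to $(1,1)$. It is therefore natural to ask which half-lines consist entirely of infinitely divisible distributions.

The infinite divisibility of the family does not seem to have been studied. Two half-lines are classical: $g=1$ gives a generalized logistic distribution, and $h=1$ gives minus the logarithm of a beta variable. Log-convexity covers the region $g\le0$, $g+h\le1$, which contains no complete half-line.

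We show that the answer is $g\ge1$ or $g+h\le2$. The first region is treated with the theorem of Kwaśnicki and Simon. The second is the main part of the work. Its proof compares the zeros of a Laplace transform with its poles by majorization, an idea due to Ball (1994) for rational functions with real zeros and developed further by Taghavian et al. (2023). In our problem the zeros may be complex and their positions are unknown. The new step is to identify them with the eigenvalues of an operator whose real part can be bounded, so that the eigenvalue argument of Fan (1950) applies.

## 2 Infinite divisibility of the S-distribution

Define

$$c=\frac1{h-g}>0,\qquad v=\frac{1-g}{h-g}. \tag{2}$$

Location and scale do not affect infinite divisibility, so we use the variable $x=\alpha(h-g)X+\text{constant}$. Equation (1) becomes

$$F=W^c,\qquad \frac{dW}{dx}=W^{1-v}(1-W). \tag{3}$$

If $v\le0$, then $W$ is an increasing bijection of $\mathbb R$ onto $(0,1)$. If $v>0$, there is a finite left endpoint, which we place at $0$. The quantile solution is then $x=B(W)$, where

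$$B(w)=\int_0^w\frac{t^{v-1}}{1-t}\,dt=w^v\,\Phi[w,1,v] \tag{4}$$

and $\Phi$ is Lerch's transcendent. For $v>0$ we write $\beta=1/v$.

For every $v$, the quantity $x+\log(1-W)$ is analytic in $W$ at $W=1$. Hence $W$ is a holomorphic function of $y=e^{-x}$ near $y=0$, with

$$W=1-Cy+O(y^2),\qquad C>0. \tag{5}$$

We denote the density by $f$ and the Laplace transform by $L(s)=\int e^{-sx}\,dF(x)$. The following standard facts will be used (Steutel and van Harn, 2004; Schilling et al., 2012, Chapters 3 and 5).

**i)** A distribution on $[0,\infty)$ is infinitely divisible if and only if $-L'/L$ is the Laplace transform of a nonnegative measure, that is, if and only if $-\log L$ is a Bernstein function.

**ii)** A distribution that is a weak limit of infinitely divisible distributions is infinitely divisible.

**iii)** A finite pointwise limit of Bernstein functions on $(0,\infty)$ is a Bernstein function. Every Bernstein function extends holomorphically to $\operatorname{Re}s>0$.

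### 2.1 Structure of the problem in parameter space

From (2) we have $(g,h)=(1,1)+c^{-1}(-v,\,1-v)$. Thus $v$ selects a half-line from $(1,1)$, and $c\to\infty$ as its vertex is approached. The degenerate half-lines of Hernández-Bermejo and Sorribas (2001) are $v=0,-1,-2,\dots$. The maximum of $n$ independent observations has cumulative $F^n=W^{nc}$, so it has the same $v$, with $c$ replaced by $nc$.

Three cases arise, which we number independently of the cases of that paper. We shall prove the following statements.

**Case I: $g\ge1$, that is, $v\le0$.** *The distribution $W^c$ is infinitely divisible for every $c>0$. It is the convolution of the standard Gumbel distribution with an infinitely divisible distribution that has no positive jumps.*

**Case II: $g+h\le2$, that is, $v\ge1/2$.** *The distribution $W^c$ is infinitely divisible for every $c>0$.*

**Case III: $g<1$ and $g+h>2$, that is, $0<v<1/2$.** *There are numbers $0<c_1(v)\le c_2(v)<\infty$ such that $W^c$ is infinitely divisible for $c<c_1(v)$ and is not infinitely divisible for $c>c_2(v)$.*

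### 2.2 Distributions with an infinite left tail

#### 2.2.1 Case I: $g\ge1$

A smooth density on $\mathbb R$ is *bell-shaped* if it tends to zero at $\pm\infty$ and its $n$-th derivative changes sign exactly $n$ times, for every $n$. Kwaśnicki and Simon (2022, Theorem 1.3 and Corollaries 1.4 and 2.1) proved that such a density is infinitely divisible. They also proved that its Lévy measure on $(0,\infty)$ has a density of the form

$$\int_0^\infty e^{-tx}\varphi(t)\,dt, \tag{6}$$

where $\varphi\ge0$, $\int_0^1t^{-1}\varphi(t)\,dt<\infty$, and $\varphi-m$ changes sign at most once for each integer $m$.

In our case $f=cW^{c-v}(1-W)$. Repeated differentiation using (3) gives

$$f^{(n)}=W^{c-(n+1)v}(1-W)\,P_n(W),$$

where $P_n$ is a polynomial of degree at most $n$. It is not identically zero, because $f$ is not a polynomial in $x$.

Since $v\le0$, every $f^{(n)}$ tends to zero at $\pm\infty$. By Rolle's theorem and induction, $f^{(n)}$ has at least $n$ distinct real zeros. The bound on the degree shows that it has exactly $n$ and that they are simple. Therefore $f$ is bell-shaped, and hence infinitely divisible.

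#### 2.2.2 The Gumbel factor

We now compute $\varphi$. According to (5),

$$W^c=1+\sum_{n\ge1}(-1)^nJ_n(c)\,y^n,\qquad J_n(c)=\sum_{j=1}^nb_jc^j,\qquad b_n=\frac{C^n}{n!},$$

where the $b_j$ depend on $n$. The identity $(W^c)'=c\,(W^{c-v}-W^{c+1-v})$ gives $nJ_n(c)=c\,[J_n(c+1-v)-J_n(c-v)]$. Comparing powers of $c$, we find

$$(n-j)\,b_j=\sum_{i=j+1}^n b_i\binom{i}{j-1}\left[(1-v)^{i-j+1}-(-v)^{i-j+1}\right].$$

The brackets are positive because $v\le0$. By downward induction every $b_j$ is positive, so $J_n(c)>0$.

Integrating the series for $f$ term by term over a right tail, we see that $L$ is meromorphic in $\operatorname{Re}s<0$. Its poles are the negative integers. They are simple, and the residue at $-n$ is $(-1)^{n-1}nJ_n(c)$. Since these residues alternate in sign, $L$ has an even number of real zeros, counted with multiplicity, between consecutive poles. It is positive on $(-1,0)$.

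By (6), the Lévy–Khintchine formula for imaginary $s$ is

$$\log L(s)=\Psi(s)+\int_0^\infty\left(\frac1{s+t}-\frac1t+\frac{s}{t^2}\mathbf 1_{t\ge1}\right)\varphi(t)\,dt .$$

Here $\Psi$ collects the drift, the Gaussian part and the negative jumps. It is holomorphic in $\operatorname{Re}s<0$, continuous up to the imaginary axis, and real on the negative axis. The formula extends to the quadrant $\operatorname{Re}s<0<\operatorname{Im}s$, and Stieltjes inversion gives $\varphi(t)=-\pi^{-1}\operatorname{Im}\log L(-t+i0)$ almost everywhere.

Thus $\varphi$ is an integer-valued step function. It rises by one at each pole of $L(-t)$ and falls by the multiplicity at each zero. It is constant on $(0,1)$, and the integrability condition forces this constant to be zero.

Suppose that $(n,n+1)$ is the first interval on which $L(-t)$ has zeros. Then $\varphi=n$ at the beginning of this interval and $\varphi\le n-2$ at its end. If $n=1$, this contradicts $\varphi\ge0$. If $n\ge2$, then $\varphi-(n-1)$ changes sign twice, which is also excluded.

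Hence $\varphi(t)=\lfloor t\rfloor$, and (6) equals $1/[x(e^x-1)]$. This is the Lévy density of the standard Gumbel distribution, which has no Gaussian part and no negative jumps. Case I is proved.

### 2.3 Distributions with a finite left endpoint

#### 2.3.1 A general criterion

Case II rests on the following result, which is not restricted to S-distributions.

**Criterion.** *Let $a>0$. Let $Q$ be holomorphic and zero-free in the unit disc, with real Taylor coefficients and $Q(0)=1$. Suppose that*

$$\operatorname{Re}\frac{yQ'(y)}{Q(y)}\ge-\frac a2,\qquad |y|<1. \tag{7}$$

*Then*

$$F(x)=(1-e^{-x})^a\,Q(e^{-x}),\qquad x>0, \tag{8}$$

*is the cumulative of an infinitely divisible distribution on $[0,\infty)$.*

Condition (7) says that $yQ(y)^{2/a}$ is a starlike function. An atom at $0$ is allowed. The proof has four steps.

*Step 1: reduction to polynomials.* We have $F'(x)/F(x)=r(e^{-x})$, where

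$$r(y)=\frac{ay}{1-y}-\frac{yQ'}{Q}=\frac a2\,\frac{1+y}{1-y}-\left(\frac a2+\frac{yQ'}{Q}\right). \tag{9}$$

The function in parentheses has nonnegative real part and equals $a/2$ at the origin. Harnack's inequality therefore gives $r\ge0$ on $(0,1)$. Since $F>0$ and $F(\infty)=1$, the function $F$ is a cumulative.

By the minimum principle, (7) is strict in the open disc. For $\rho<1$, the function $Q(\rho y)$ is thus zero-free and satisfies (7) strictly on the closed disc. The same holds for its Taylor polynomials of large degree. Hence $Q$ is a locally uniform limit of such polynomials, and the corresponding distributions (8) converge weakly.

By (ii), we may assume from now on that $Q=\sum_{j=0}^dq_jy^j$, with $d\ge1$, is zero-free and satisfies (7) on the closed disc. In that case (9) gives

$$r(0)=0,\qquad \operatorname{Re}r(y)\le0\quad\text{for }|y|=1,\ y\ne1. \tag{10}$$

Write $(s)_j=s(s+1)\cdots(s+j-1)$. Euler's beta integral yields

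$$L(s)=s\int_0^1y^{s-1}(1-y)^aQ(y)\,dy=\frac{\Gamma(a+1)\Gamma(s+1)}{\Gamma(s+a+d+1)}\,P(s), \tag{11}$$

where

$$P(s)=\sum_{j=0}^dq_j\,(s)_j\,(s+a+1+j)_{d-j}.$$

This polynomial has degree $d$ and leading coefficient $Q(1)>0$. We denote its zeros by $-\lambda_1,\dots,-\lambda_d$.

*Step 2: the zeros as eigenvalues.* Let $V$ be the $d$-dimensional complex space of functions $u=(1-y)p/Q$, where $p$ is a polynomial of degree less than $d$. For $u\in V$ put

$$Du=yu'-ru=\frac{y(1-y)p'-(a+1)yp}{Q},\qquad Au=Du-(Du)(1).$$

The product $Q\cdot Au$ is a polynomial of degree at most $d$ that vanishes at $1$. Hence $A$ maps $V$ into itself.

Consider the linear map

$$M_s:(u,t)\longmapsto Q\cdot(su+Du+t)$$

from $V\oplus\mathbb C$ to the polynomials of degree at most $d$. We compute its determinant in two ways.

First, identify the two spaces by the isomorphism $(u,t)\mapsto Q\cdot(u+t)$. Then $M_s$ becomes $(u,t)\mapsto(su+Au,\ t+(Du)(1))$, whose determinant is $\det(s+A)$.

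Second, $M_s$ sends $((1-y)y^j/Q,\,0)$ to

$$(s+j)\,y^j-(s+j+a+1)\,y^{j+1},\qquad 0\le j<d,$$

and it sends $(0,1)$ to $Q$. Expand the resulting matrix along its last column $(q_0,\dots,q_d)$. The cofactor of $q_j$ is $(s)_j(s+a+1+j)_{d-j}$, so the determinant is $P(s)$.

The bases do not depend on $s$, so the two determinants differ by a constant factor. Consequently $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, with multiplicity.

*Step 3: a bound for the eigenvalues.* The elements $u=\sum_{n\ge0}u_ny^n$ of $V$ are holomorphic on the closed disc. Define

$$\langle u,w\rangle=\sum_{n\ge1}u_n\overline{w_n},$$

omitting the constant terms. This is an inner product on $V$, because every element of $V$ vanishes at $1$.

The function $ru$ is also holomorphic on the closed disc, since $u(1)=0$ cancels the pole of $r$. It has no constant term, since $r(0)=0$. Parseval's identity therefore gives

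$$\langle Au,u\rangle=\sum_{n\ge1}n|u_n|^2-\frac1{2\pi}\int_0^{2\pi}r(e^{i\theta})\,|u(e^{i\theta})|^2\,d\theta .$$

From (10) we conclude that

$$\operatorname{Re}\langle Au,u\rangle\ge\sum_{n\ge1}n|u_n|^2. \tag{12}$$

We now argue as in Fan (1950). By Schur's triangularization, $V$ has an orthonormal basis $e_1,\dots,e_d$ with $\langle Ae_j,e_j\rangle=\lambda_j$. Then (12) gives $\operatorname{Re}\lambda_j\ge1$. Together with Jensen's inequality it gives, for $x>0$,

$$\sum_{j=1}^d|e^{-\lambda_jx}|\le\sum_{n\ge1}m_ne^{-nx},\qquad m_n=\sum_{j=1}^d|(e_j)_n|^2 .$$

Here $\sum_nm_n=d$, and $0\le m_n\le1$ by Bessel's inequality. Under these constraints the right-hand side is largest when $m_1=\dots=m_d=1$. Thus

$$\sum_{j=1}^d|e^{-\lambda_jx}|\le\sum_{n=1}^de^{-nx}=\frac{1-e^{-dx}}{e^x-1}. \tag{13}$$

*Step 4: conclusion.* By (11) and the integral representation of $\Gamma'/\Gamma$,

$$-\frac{L'(s)}{L(s)}=\int_0^\infty e^{-sx}k(x)\,dx,\qquad k(x)=\frac{1-e^{-(a+d)x}}{e^x-1}-\sum_{j=1}^de^{-\lambda_jx}.$$

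The function $k$ is real because $P$ has real coefficients, and it is positive by (13). The criterion follows from (i).

#### 2.3.2 Case II: $g+h\le2$

Write $W=(1-y)^\beta Q_1(y)$. We shall show that $Q_1$ satisfies the hypotheses of the criterion with $a=\beta$. Then $Q_1^c$ satisfies them with $a=\beta c$, which proves Case II for every $c>0$.

If $v=1/2$, then (4) gives $W=\tanh^2(x/2)$, so $Q_1=(1+y)^{-2}$. Condition (7) holds because $\operatorname{Re}[y/(1+y)]<1/2$ in the disc.

Now let $v>1/2$. Put $\omega=\pi/(2v)<\pi$ and $\Sigma=\{w\ne0:|\arg w|<\omega\}$. We first extend $W$ to the unit disc, and then verify (7).

*Extension to the disc.* The function $Y=e^{-B}$ can be written as

$$Y(w)=(1-w)\exp\left(-\int_0^w\frac{t^{v-1}-1}{1-t}\,dt\right).$$

It is therefore holomorphic in $\mathbb C\setminus(-\infty,0]$. Its only zero is $w=1$, and it tends to $1$ as $w\to0$. Its derivative is $-w^{v-1}$ times the exponential factor, and so never vanishes.

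Integration along a radius that avoids the point $1$ gives

$$\operatorname{Re}B(\rho e^{i\theta})=\int_0^\rho\frac{t^{v-1}N_\theta(t)}{|1-te^{i\theta}|^2}\,dt,\qquad N_\theta(t)=\cos v\theta-t\cos\big((v-1)\theta\big). \tag{14}$$

On the two edges of $\Sigma$ we have $N_{\pm\omega}(t)=-t\sin\omega<0$, so $|Y|>1$ there. We also have $|Y|>1$ for all large $w\in\overline\Sigma$. By symmetry it is enough to check this in the upper half of the sector:

- If $v<1$, then $B'(w)=O(|w|^{v-2})$. Hence $\operatorname{Re}B$ tends uniformly to its limit along the edge, which is negative.
- If $v=1$, then $Y=1-w$.
- If $v>1$, then $B\sim-w^{v-1}/(v-1)$ and $|\arg w^{v-1}|\le\pi/2-\omega$. Hence $\operatorname{Re}B\to-\infty$.

It follows that $\Omega=\{w\in\Sigma:|Y(w)|<1\}$ is bounded, and that $Y$ is a proper, locally conformal map from $\Omega$ to the unit disc. It is thus a covering. There is only one sheet, since $0$ has only one preimage.

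The inverse map agrees with $W$ for $0<y<1$. It provides a zero-free holomorphic extension of $W$, and hence of $Q_1$, to the disc. Clearly $Q_1$ has real coefficients and $Q_1(0)=1$.

*Verification of (7).* By (3) and (9), the value of $\beta/2+yQ_1'/Q_1$ at $y=Y(w)$ is

$$\chi(w)=\frac\beta2\,\frac{1+Y(w)}{1-Y(w)}-\frac{1-w}{w^v}.$$

We must show that $\operatorname{Re}\chi\ge0$ in $\Omega$. The first term has positive real part there.

Let $w=\rho e^{i\theta}\ne0$ be a boundary point of $\Omega$. Then $|\theta|<\omega$ and $|Y(w)|=1$, and

$$\operatorname{Re}\frac{1-w}{w^v}=\rho^{-v}N_\theta(\rho).$$

Suppose that $N_\theta(\rho)>0$. Since $N_\theta$ is affine and $N_\theta(0)>0$, it is positive on all of $[0,\rho]$. In particular the radius avoids $1$, because $N_0(1)=0$. Then (14) gives $|Y(w)|<1$, a contradiction. Hence $\liminf\operatorname{Re}\chi\ge0$ at every boundary point other than $0$.

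Near $0$ we have $B=\beta w^v(1+O(w))$ and $(1+Y)/(1-Y)=2/B+O(B)$. The leading terms of $\chi$ cancel, leaving

$$\chi(w)=O(|w|^{1-v})+O(|w|^v).$$

Choose $\mu$ with $\max(0,v-1)<\mu<v$. In $\Sigma$ we have $\operatorname{Re}w^{-\mu}\ge|w|^{-\mu}\cos\mu\omega>0$. For each $\varepsilon>0$, the harmonic function $\operatorname{Re}(\chi+\varepsilon w^{-\mu})$ therefore tends to $+\infty$ at $0$. By the minimum principle it is nonnegative in $\Omega$. Letting $\varepsilon\to0$ gives (7), and Case II is proved.

#### 2.3.3 Case III: $g<1$, $g+h>2$, close to the vertex

Fix $0<v<1/2$, and let $L_c$ be the Laplace transform of the distribution $W^c$. Substituting $W=e^{-\ell}$, we obtain for $\sigma>0$

$$L_c(c\sigma)=c\int_0^\infty\exp\left\{-c\left[\sigma B(e^{-\ell})+\ell\right]\right\}d\ell .$$

The $p$-norms of a bounded, continuous and integrable function tend to its supremum norm as $p\to\infty$. Hence

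$$\lim_{c\to\infty}-\frac1c\log L_c(c\sigma)=\psi(\sigma):=\min_{\ell>0}\left[\sigma B(e^{-\ell})+\ell\right]. \tag{15}$$

The minimum is attained at the unique positive root $\ell(\sigma)$ of

$$e^{v\ell}-e^{(v-1)\ell}=\sigma. \tag{16}$$

Moreover $\psi'(\sigma)=B(e^{-\ell(\sigma)})$, so that $\ell(\sigma)=\psi(\sigma)-\sigma\psi'(\sigma)$.

Suppose that $W^c$ is infinitely divisible for arbitrarily large values of $c$. By (i), (iii) and (15), $\psi$ extends holomorphically to $\operatorname{Re}\sigma>0$. So does $\ell$, and (16) holds throughout this half-plane.

For real $\sigma$, equation (16) can be written as $w(1-w)^{-\beta}=\sigma^{-\beta}$ with $w=e^{-\ell}$. Local inversion at $w=0$ gives, for large $\sigma$,

$$\ell(\sigma)=\beta\log\sigma+H(\sigma^{-\beta}),$$

where $H$ is a convergent power series with real coefficients. By analytic continuation this holds for all large $\sigma$ in the half-plane.

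Because $v<1/2$, the ray $\sigma=te^{i\pi v}$, $t>0$, lies in the half-plane. On this ray $\sigma^{-\beta}=-t^{-\beta}$. Therefore $m(t)=\ell(te^{i\pi v})-i\pi$ is real for large $t$, and by analyticity it is real for all $t>0$. Equation (16) now becomes

$$t=e^{vm(t)}+e^{(v-1)m(t)}\qquad\text{for all }t>0.$$

One of the two exponents is nonnegative, so the right-hand side exceeds $1$. This is impossible for $t\le1$. The existence of $c_2(v)$ follows.

#### 2.3.4 Case III: $g<1$, $g+h>2$, far from the vertex

Keep $v$ fixed and let $c$ be so small that $a=\beta c\le1/2$. Below, $M$ denotes various constants that do not depend on $c$. Put $r_1(x)=W'(x)/W(x)$, so that $f=c\,r_1W^c$.

By (4), near $x=0$ the function $W$ is holomorphic in $x^\beta$, with $W=(vx)^\beta(1+O(x^\beta))$. Together with (5) and compactness, this shows that $\log W$ extends holomorphically to a sector $|\arg x|\le\delta$, for some $0<\delta\le\pi/4$. The expansions at $0$ and at $\infty$ give, in this sector,

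$$r_1W^c=\beta v^ax^{a-1}e^{-2x}+Ce^{-x}+\eta_c(x),\qquad|\eta_c(x)|\le Me^{-2\operatorname{Re}x}.$$

Let $\hat\eta_c$ be the Laplace transform of $\eta_c$. For $\operatorname{Re}s>-2$, rotate the path of integration to $\arg x=-\delta$ if $\operatorname{Im}s\ge0$, and to $\arg x=\delta$ otherwise. This yields $|\hat\eta_c(s)|\le M|s+2|^{-1}$ and $|\hat\eta_c'(s)|\le M|s+2|^{-2}$.

Put $K=v^a\Gamma(1+a)$, which tends to $1$ as $c\to0$. Then

$$L_c(s)=K(s+2)^{-a}\big(1+cR_c(s)\big),\qquad R_c(s)=\frac{(s+2)^a}{K}\left(\frac C{s+1}+\hat\eta_c(s)\right).$$

On the set $\operatorname{Re}s\ge-3/2$, $|s+1|\ge1/4$, we have

$$|R_c(s)|\le M|s+2|^{-1/2},\qquad|R_c'(s)|\le M|s+2|^{-3/2}. \tag{17}$$

For small $c$, it follows that $|cR_c|\le1/2$ on this set. Hence $-L_c'/L_c$ is the Laplace transform of the real function

$$k_c(x)=ae^{-2x}-\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{sx}\,\frac{cR_c'(s)}{1+cR_c(s)}\,ds. \tag{18}$$

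We show that $k_c>0$ for small $c$, treating large and bounded $x$ separately.

*Large $x$.* In the disc $|s+1|<1/4$, the function $1+cR_c$ has one simple pole. By the argument principle it has exactly one zero $-1-\varepsilon$ there, which is real by symmetry. The functions $T_c=(s+1)R_c$ are holomorphic and uniformly bounded in the disc, and $\varepsilon=c\,T_c(-1-\varepsilon)$. Thus $\varepsilon=O(c)$. Since $T_c(-1)=C/K$, it follows that $\varepsilon/c\to C$.

Move the contour in (18) to $\operatorname{Re}s=-3/2$. The two residues and (17) give, for $x\ge1$ and small $c$,

$$k_c(x)\ge e^{-x}-e^{-(1+\varepsilon)x}-Mce^{-3x/2}\ge ce^{-x}\left(\frac C2-Me^{-x/2}\right).$$

So $k_c>0$ on $[x_0,\infty)$, for some $x_0$ that does not depend on $c$.

*Bounded $x$.* As $c\to0$, the functions $\eta_c$, and therefore $R_c'$, converge pointwise. By (17), (18) and dominated convergence, $k_c/c$ converges uniformly on $[0,\infty)$ to a bounded continuous function. Since $L_c(s)\to1$ for $s>0$, the Laplace transform of this limit is

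$$\lim_{c\to0}-\frac{L_c'(s)}{cL_c(s)}=\int_0^\infty e^{-sx}\,x\,r_1(x)\,dx.$$

The limit is therefore $x\,r_1(x)$, which is positive on $[0,x_0]$, with value $\beta$ at $0$.

Hence $k_c>0$ everywhere when $c$ is small enough, and (i) gives the existence of $c_1(v)$. All three statements of Section 2.1 are now proved.

## 3 Applications

### 3.1 Sample maxima and fitted S-distributions

Since the maximum of $n$ independent observations has cumulative $W^{nc}$, the three cases give the announced result.

*The maxima of independent samples of all sizes $n\ge1$ from an S-distribution are infinitely divisible if and only if $g\ge1$ or $g+h\le2$. Otherwise, at most finitely many of these maxima are infinitely divisible.*

In Case III we may start with $c<c_1(v)$ and double $c$ repeatedly. Every half-line of that case therefore contains an infinitely divisible distribution for which the maximum of two independent observations is not infinitely divisible.

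The condition can be read directly from fitted parameters. Figure 6 of Hernández-Bermejo and Sorribas (2001) gives four fits to intensive care data. Fits (b) and (d) have $g>1$, and fit (a) has $g+h=1.4544$. These three distributions are infinitely divisible, together with all their maxima. Fit (c) belongs to Case III, as does the approximation $g=0.69$, $h=2.88$ to the normal distribution. For these two, the maxima of all sufficiently large samples are not infinitely divisible.

### 3.2 The half-logistic distribution

The boundary half-line $g+h=2$ consists of the cumulatives $\tanh^a(x/2)$ with $a>0$. All of them are infinitely divisible. The value $a=1$, that is $(g,h)=(0,2)$, is the half-logistic distribution.

Its density is not log-convex. Nor does the theorem of Kristiansen (1994) apply to it. Indeed, $f(x)=2\sum_{n\ge1}(-1)^{n-1}ne^{-nx}$, so $f(x)/x$ is the Laplace transform of a step function that equals $-2$ on $(2,3)$.

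### 3.3 Design of other infinitely divisible distributions

Take finitely many numbers $a_j>0$ and $0<\theta_j\le\pi$, and put

$$Q(y)=\prod_j(1-2y\cos\theta_j+y^2)^{-a_j},\qquad a=2\sum_ja_j.$$

Since $\operatorname{Re}[z/(1-z)]>-1/2$ for $|z|<1$, condition (7) holds. The criterion shows that

$$\prod_j\left(1+\frac{\sin^2(\theta_j/2)}{\sinh^2(x/2)}\right)^{-a_j}$$

is an infinitely divisible cumulative. Replace $x$ by $\varepsilon x$, take $\theta_j=\varepsilon\sqrt{\tau_j}$ with $\tau_j>0$, and let $\varepsilon\to0$. By (ii), the cumulative

$$\prod_j(1+\tau_j/x^2)^{-a_j}=\mathbb E\,e^{-Z/x^2}=\mathbb P\big(\sqrt{Z/E}\le x\big) \tag{19}$$

is infinitely divisible. Here $Z$ is a sum of independent gamma variables with shapes $a_j$ and scales $\tau_j$, and $E$ is an independent standard exponential variable. The generalized gamma convolutions are the weak limits of such sums, so a second use of (ii) gives the following result.

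*If $Z$ is a generalized gamma convolution and $E$ is an independent exponential variable, then $\sqrt{Z/E}$ is infinitely divisible.*

By (19), taking the maximum of independent variables of this form corresponds to adding the variables $Z$. The class is therefore closed under independent maxima, as well as under changes of scale.

The half-Cauchy distribution belongs to this class. It is the distribution of $\sqrt{G_1/G_2}$, where $G_1,G_2,\dots$ are independent gamma variables of shape $1/2$. Now $G_2$ has the distribution of $E/(1+G_3/G_4)$, so we may take $Z=G_1(1+G_3/G_4)$. This is a generalized gamma convolution, because that class contains ratios of independent gamma variables and is closed under positive shifts (Bondesson, 1992) and independent products (Bondesson, 2015).

Consequently, *the maximum of finitely many independent half-Cauchy variables with arbitrary scales is infinitely divisible.* The case of a single variable is the theorem of Bondesson (1987). A constant $Z$ gives the Fréchet distribution of index $2$, which is among those treated by Bosch and Simon (2013).

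## 4 Discussion

We have determined exactly which half-lines from $(1,1)$ consist of infinitely divisible S-distributions. One boundary, $g=1$, is the line on which the left tail changes from finite to infinite. The other, $g+h=2$, corresponds to no change in the tails. It appears when the quantile solution is continued to complex values, where the ray $\arg\sigma=\pi v$ of Section 2.3.3 enters the right half-plane exactly when $v$ falls below $1/2$.

The classification of individual distributions in Case III remains incomplete. Both behaviours occur on every half-line of that case, but we have not computed $c_1(v)$ or $c_2(v)$, and we do not know whether they can be taken equal.

The criterion of Section 2.3.1 requires only a bound on the logarithmic derivative of the cumulative. Its hypothesis is preserved under products and positive powers of cumulatives. It may therefore be useful for other families that are specified by a differential equation or by their quantiles.

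## References

Aksenov, S. V. and Savageau, M. A., 2001: Statistical inference and modeling with the S distribution. arXiv:physics/0112046.

Ball, K., 1994: Completely monotonic rational functions and Hall's marriage theorem. *J. Combin. Theory Ser. B* **61**:118–124.

Berg, C., Koumandos, S. and Pedersen, H. L., 2021: Nielsen's beta function and some infinitely divisible distributions. *Math. Nachr.* **294**:426–449. arXiv:1905.04131.

Bondesson, L., 1987: On the infinite divisibility of the half-Cauchy and other decreasing densities and probability functions on the nonnegative line. *Scand. Actuar. J.* **1987**:225–247.

Bondesson, L., 1992: *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Lecture Notes in Statistics 76. Springer, New York.

Bondesson, L., 2015: A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. *J. Theoret. Probab.* **28**:1063–1081.

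Bosch, P. and Simon, T., 2013: On the self-decomposability of the Fréchet distribution. *Indag. Math.* **24**:626–636. arXiv:1302.3097.

Fan, K., 1950: On a theorem of Weyl concerning eigenvalues of linear transformations II. *Proc. Natl. Acad. Sci. USA* **36**:31–35.

Hernández-Bermejo, B. and Sorribas, A., 2001: Analytical quantile solution for the S-distribution, random number generation and statistical data modeling. *Biom. J.* **43**:1007–1025. arXiv:1910.05087.

Kristiansen, G. K., 1994: A proof of Steutel's conjecture. *Ann. Probab.* **22**:442–452.

Kwaśnicki, M. and Simon, T., 2022: Characterisation of the class of bell-shaped functions. *Math. Z.* **301**:2659–2683. Results are numbered as in arXiv:1910.07752.

Schilling, R. L., Song, R. and Vondraček, Z., 2012: *Bernstein Functions: Theory and Applications,* Second Edition. De Gruyter, Berlin.

Steutel, F. W. and van Harn, K., 2004: *Infinite Divisibility of Probability Distributions on the Real Line.* Marcel Dekker, New York.

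Taghavian, H., Drummond, R. and Johansson, M., 2023: Logarithmically completely monotonic rational functions. arXiv:2302.08773.

Voit, E. O., 1992: The S-distribution: A tool for approximation and classification of univariate, unimodal probability distributions. *Biom. J.* **34**:855–878.
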